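# A Short Proof of Consistency and Asymptotic Normality for Linearized Maximum Rank Correlation Estimation

Claude

*Autonomous unpublished manuscript*

## Summary

Shen, Chen, Huang and Lin showed that the linearized maximum rank correlation estimator is consistent and asymptotically normal in a monotone single index model. We derive their four theorems on this estimator from a single expansion. The dimension is fixed, the error is independent of the predictors, and the predictors have a nonsingular covariance matrix and satisfy linearity of expectation. As in the original results, normality requires that the covariance matrix be known, estimated faster than $n^{-1/2}$, or estimated by the sample covariance under a fourth moment condition. The proof uses two moment bounds, a scalar Taylor expansion and the ordinary central limit theorem. It needs no theory of U-statistics or empirical processes, and it allows ties in the response.

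*Some key words*: Asymptotic expansion; Linearity of expectation; Rank correlation; Single index model.

## 1. Introduction

Let $Y$ be a response and $X$ a $p$-vector of predictors with mean $\mu$ and covariance matrix $\Sigma$. Consider the single index model

$$Y=f(X^{\mathrm T}\beta_0,\epsilon),\qquad \beta_0^{\mathrm T}\Sigma\beta_0=1, \tag{1}$$

where $\epsilon$ is independent of $X$ and the unknown function $f$ is nondecreasing in its first argument. Han (1987) estimated the index of a monotone model by maximizing a rank correlation. Shen et al. (2023) linearized that criterion and obtained an estimator in closed form. Their main result, stated as Theorems 1–4 of that paper, is its consistency and asymptotic normality under linearity of expectation, with $\Sigma$ known or estimated.

Several parts of this result have precedents. Brillinger (1983) and Li & Duan (1989) showed that least squares recovers the direction of $\beta_0$ for suitable predictors; see also Balabdaoui & Thanei (2016). Zhu & Zhu (2009) and Rejchel & Bogdan (2020) applied this principle to the ranks of the response. Theorem 1 of the latter paper identifies the population coefficient as a positive multiple of $\beta_0$, for continuously distributed predictors and an increasing link and response distribution function.

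The shortest route to normality that we know from published results starts from such an identity. It then applies Hoeffding's (1948) theorem to a vector U-statistic, jointly with the sample covariance, and differentiates the closed form in its vector and matrix arguments. The covariance formulae of Shen et al. (2023) have the form produced by this route. We have not had access to their supplementary proofs, so this route is our point of comparison.

In this paper we shorten the argument by splitting the predictors into an index part and a residual before taking any limit. The index part contributes only a scalar multiple of $\beta_0$, so its limiting distribution is never needed. Given all the indices and errors, the ranks are constants and the residuals are independent with mean zero. Ranks can therefore be replaced by their population values in the residual part at a cost of $O_p(n^{-1})$, by a one-line variance calculation. The Hoeffding projection and the matrix differentiation both disappear, and one expansion covers all four theorems.

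The individual devices are classical. Mean square approximation of rank scores goes back to Hájek (1961), and the conditioning resembles that of Bhattacharya (1974) for induced order statistics. The symmetrization in Step 1 below is the usual proof of Chebyshev's covariance inequality. Closest in spirit is Theorem 3 of Portier (2016), in which the correction for estimating ranks lies in the index space. It is proved by empirical process methods, under continuity and differentiability assumptions that we do not need. Our contribution is the short, self-contained proof. We do not treat the general-score, censored or penalized estimators of Shen et al. (2023).

## 2. Methodology and main results

### 2.1. *The estimator and its rank form*

Let $(X_i,\epsilon_i)$, $i=1,\ldots,n$, be independent copies of $(X,\epsilon)$, with responses $Y_i$ given by (1). Put

$$U_n=\frac1{n(n-1)}\sum_{i\ne j}I(Y_i<Y_j)(X_j-X_i).$$

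For a symmetric estimator $\hat\Sigma$ of $\Sigma$, the linearized maximum rank correlation estimator maximizes $U_n^{\mathrm T}\beta$ subject to $\beta^{\mathrm T}\hat\Sigma\beta=1$. The case of known $\Sigma$ is $\hat\Sigma=\Sigma$. If $\hat\Sigma$ is positive definite and $U_n\ne0$, the Cauchy–Schwarz inequality gives

$$\hat\beta_n=(U_n^{\mathrm T}\hat\Sigma^{-1}U_n)^{-1/2}\,\hat\Sigma^{-1}U_n. \tag{2}$$

Otherwise $\hat\beta_n$ may be defined arbitrarily. Collecting the coefficient of each $X_i$, with $\operatorname{sgn}(0)=0$, gives

$$U_n=\frac1n\sum_{i=1}^nR_iX_i,\qquad R_i=\frac1{n-1}\sum_{j\ne i}\operatorname{sgn}(Y_i-Y_j). \tag{3}$$

Thus $R_i$ is a centred and scaled midrank. Its population version is $G(Y_i)$, where $G(y)=E\{\operatorname{sgn}(y-Y)\}$.

### 2.2. *Asymptotic properties*

Throughout, $p$ is fixed and $\|\cdot\|$ is the Euclidean or operator norm. We use the following conditions.

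(M) The error $\epsilon$ is independent of $X$, the function $f$ is nondecreasing in its first argument on the support of $(X^{\mathrm T}\beta_0,\epsilon)$, and $Y$ is not independent of $X^{\mathrm T}\beta_0$.

(C1) The conditional mean $E(X\mid X^{\mathrm T}\beta_0)$ is an affine function of $X^{\mathrm T}\beta_0$.

(C2) The matrix $\Sigma$ exists and is positive definite.

Conditions (C1) and (C2) are those of Shen et al. (2023). Their Condition (M) implies ours, since it requires $E(Y\mid X^{\mathrm T}\beta_0)$ to have nonzero variance. Their interior point condition (C3) is not needed.

Define the index, the residual and two constants by

$$T=\beta_0^{\mathrm T}(X-\mu),\qquad W=\Sigma^{-1}(X-\mu)-T\beta_0,$$

$$c=E\{G(Y)T\},\qquad H=\tfrac12\beta_0\beta_0^{\mathrm T}-\Sigma^{-1}.$$

Write $T_i$ and $W_i$ for the values at the $i$th observation.

**Theorem 1.** (Expansion) *Under model (1) and Conditions (M), (C1) and (C2), we have $c>0$. If also $\hat\Sigma\to\Sigma$ in probability, then*

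$$\hat\beta_n-\beta_0=\frac1{nc}\sum_{i=1}^nG(Y_i)W_i+H(\hat\Sigma-\Sigma)\beta_0+O_p\big(n^{-1}+\|\hat\Sigma-\Sigma\|^2\big). \tag{4}$$

To state the limits in the notation of Shen et al. (2023), let $Z=(Y,X)$, $z=(y,x)$, $U=E(U_n)$ and

$$V=(U^{\mathrm T}\Sigma^{-1}U)^{-1/2}(\Sigma^{-1}-\beta_0\beta_0^{\mathrm T}),$$

$$\xi(z)=E\{\operatorname{sgn}(y-Y)(x-X)\}-2U,\qquad \psi(z)=\{(x-\mu)(x-\mu)^{\mathrm T}-\Sigma\}\beta_0.$$

Let $\hat\Sigma_S$ be the sample covariance matrix with divisor $n-1$.

**Theorem 2.** (Consistency and asymptotic normality) *Suppose that model (1) and Conditions (M), (C1) and (C2) hold.*

*(i) If $\hat\Sigma\to\Sigma$ in probability, then $\hat\beta_n\to\beta_0$ in probability.*

*(ii) If $\|\hat\Sigma-\Sigma\|=o_p(n^{-1/2})$, then $n^{1/2}(\hat\beta_n-\beta_0)\to N(0,B^*)$ in distribution, where $B^*=VE\{\xi(Z)\xi(Z)^{\mathrm T}\}V^{\mathrm T}$.*

*(iii) If $\hat\Sigma=\hat\Sigma_S$ and $E\|X\|^4<\infty$, then $n^{1/2}(\hat\beta_n-\beta_0)\to N(0,B)$ in distribution, where*

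$$B=E\big[\{V\xi(Z)+H\psi(Z)\}\{V\xi(Z)+H\psi(Z)\}^{\mathrm T}\big].$$

The normal limits may be singular. Part (i) contains Theorems 1 and 3 of Shen et al. (2023). After multiplication by $A=(0,I_{p-1})$, part (ii) gives their Theorems 2 and 4(i), and part (iii) gives their Theorem 4(ii). The proofs are in the Appendix.

*Remark 1.* Monotonicity is used only to show that $c>0$. Without it, the same proof gives (4) for $\operatorname{sgn}(c)\hat\beta_n$ whenever $c\ne0$.

### 2.3. *Known versus estimated covariance matrix*

Shen et al. (2023, Remark 6) observed in simulations that using $\hat\Sigma_S$ tends to give smaller variances than using $\Sigma$, and left a general proof open. Ma & Zhu (2013) analysed a related phenomenon in dimension reduction. The expansion makes the comparison explicit.

**Corollary 1.** *Under the assumptions of Theorem 2(iii), suppose also that $\operatorname{cov}(X\mid T)$ is constant. Then*

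$$B^*-B=\Sigma^{-1}-\{1+\tfrac14\operatorname{var}(T^2)\}\beta_0\beta_0^{\mathrm T}.$$

Under these assumptions, estimating $\Sigma$ lowers the asymptotic variance of $a^{\mathrm T}\hat\beta_n$ by $a^{\mathrm T}\Sigma^{-1}a$ whenever $a^{\mathrm T}\beta_0=0$, whatever the link. For $a=\Sigma\beta_0$ it raises the variance by $\operatorname{var}(T^2)/4$.

*Remark 2.* The gain can fail without constant conditional covariance. Let $T,\epsilon,\eta$ be independent standard normal variables and $Y=T+\epsilon$, which determines $c$. Take $X=\{T,\ \eta I(|T|>2/c)\}^{\mathrm T}$ and $\beta_0=(1,0)^{\mathrm T}$. Wherever $W\ne0$ we have $|G(Y)/c-T|>1/c\ge|G(Y)/c|$. Equations (A4) and (A5) below then give $B_{22}>B^*_{22}$.

## Appendix

A shift of $X$ can be absorbed into $f$ and leaves $U_n$, $\hat\Sigma_S$, $\xi(Z)$ and $\psi(Z)$ unchanged. We therefore take $\mu=0$, so that $E(T)=0$ and $E(T^2)=1$.

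By (C1), $E(X\mid T)$ equals the linear regression of $X$ on $T$, which is $E(XT)T=\Sigma\beta_0T$. Since $\epsilon$ is independent of $X$, this and the definition of $W$ give

$$\Sigma^{-1}X=T\beta_0+W,\qquad E(W\mid T,\epsilon)=0,\qquad \beta_0^{\mathrm T}\Sigma W=0. \tag{A1}$$

### *Proof of Theorem 1*

*Step 1: the sign of $c$.* Let $T'$ be a copy of $T$ independent of $(T,\epsilon)$, and put $Y'=f(T',\epsilon)$, with the same error. Then $Y'$ is independent of $T$, and $Y$ is independent of $T'$. Hence

$$2c=E\big[(T-T')\{G(Y)-G(Y')\}\big].$$

The integrand is nonnegative by monotonicity. So $c\ge0$, and $c=0$ forces $G(Y)=G(Y')$ almost surely.

For $a<b$ we have $G(b)-G(a)\ge\operatorname{pr}(a\le Y\le b)$. Each level set of $G$ with more than one point is therefore an interval of probability zero. There are at most countably many such intervals, and $G$ is injective outside them. As $Y$ and $Y'$ have the same law, $c=0$ would give $Y=Y'$ almost surely. Then $Y$ would be independent of $T$, contrary to (M). Thus $c>0$.

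*Step 2: removing the ranks.* By (3) and (A1),

$$\Sigma^{-1}U_n=c_n\beta_0+w_n,\qquad c_n=\frac1n\sum_iR_iT_i,\qquad w_n=\frac1n\sum_iR_iW_i.$$

Put $e_i=R_i-G(Y_i)$. Given $(X_i,\epsilon_i)$, the rank $R_i$ is an average of $n-1$ independent variables in $[-1,1]$ with mean $G(Y_i)$. Hence $E(e_i^2\mid X_i,\epsilon_i)\le1/(n-1)$.

Given all the pairs $(T_j,\epsilon_j)$, the $e_i$ are constants, while the $W_i$ are independent and have mean zero by (A1). Hence $E(e_ie_jW_i^{\mathrm T}W_j)=0$ for $i\ne j$. These two facts yield

$$E\Big|\frac1n\sum_ie_iT_i\Big|\le\frac1{(n-1)^{1/2}},\qquad E\Big\|\frac1n\sum_ie_iW_i\Big\|^2=\frac{E(e_1^2\|W_1\|^2)}n\le\frac{E\|W\|^2}{n(n-1)}.$$

The variables $G(Y)T$ and $G(Y)W$ are square integrable, with means $c$ and $0$. By Markov's inequality, $c_n=c+O_p(n^{-1/2})$ and

$$u_n:=\frac{w_n}{c_n}=\frac1{nc}\sum_iG(Y_i)W_i+O_p(n^{-1})=O_p(n^{-1/2}). \tag{A2}$$

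*Step 3: normalizing.* With probability tending to one, $c_n>0$ and $\hat\Sigma$ is positive definite. We work on this event, on which $U_n\ne0$ because $\beta_0^{\mathrm T}U_n=c_n$. Put

$$D=\hat\Sigma-\Sigma,\qquad d=\beta_0^{\mathrm T}D\beta_0,\qquad \delta=\hat\Sigma^{-1}(\Sigma u_n-D\beta_0).$$

Then $\hat\Sigma^{-1}U_n=c_n(\beta_0+\delta)$. Also $\beta_0^{\mathrm T}\hat\Sigma\beta_0=1+d$, and $\beta_0^{\mathrm T}\hat\Sigma\delta=-d$ by (A1). The factor $c_n$ cancels in (2), leaving the exact identity

$$\hat\beta_n=\frac{\beta_0+\delta}{(1-d+\delta^{\mathrm T}\hat\Sigma\delta)^{1/2}}. \tag{A3}$$

Let $r_n=n^{-1/2}+\|D\|$, which is $o_p(1)$. Both $d$ and $\delta$ are $O_p(r_n)$, and $\Sigma\delta=\Sigma u_n-D\beta_0-D\delta$. Applying $(1-t)^{-1/2}=1+t/2+O(t^2)$ to (A3) gives

$$\hat\beta_n-\beta_0=\delta+\tfrac12d\beta_0+O_p(r_n^2)=u_n+HD\beta_0+O_p(r_n^2).$$

Together with (A2), this is (4). ∎

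### *Proof of Theorem 2*

Every term on the right of (4) is $o_p(1)$, which proves (i).

By (3) and (A1), $U=E\{G(Y)X\}=c\Sigma\beta_0$. Hence $V=(\Sigma^{-1}-\beta_0\beta_0^{\mathrm T})/c$, so that $VX=W/c$ and $VU=0$. Now

$$\xi(z)=G(y)x-E\{\operatorname{sgn}(y-Y)X\}-2U,$$

and $E\{\operatorname{sgn}(y-Y)W\}=0$ by (A1). Therefore

$$V\xi(Z)=G(Y)W/c. \tag{A4}$$

In case (ii), (4) becomes $n^{1/2}(\hat\beta_n-\beta_0)=n^{-1/2}\sum_iV\xi(Z_i)+o_p(1)$.

In case (iii), $\hat\Sigma_S-\Sigma=n^{-1}\sum_i(X_iX_i^{\mathrm T}-\Sigma)+O_p(n^{-1})$, which is $O_p(n^{-1/2})$ by the fourth moment condition. So (4) becomes

$$n^{1/2}(\hat\beta_n-\beta_0)=n^{-1/2}\sum_i\{V\xi(Z_i)+H\psi(Z_i)\}+o_p(1).$$

In both cases the summands are independent, identically distributed, centred and square integrable. The central limit theorem completes the proof. ∎

### *Proof of Corollary 1*

Substituting (A1) into $H\psi(Z)=H(XT-\Sigma\beta_0)$ and using (A4) gives

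$$V\xi(Z)+H\psi(Z)=\{G(Y)/c-T\}W-\tfrac12(T^2-1)\beta_0. \tag{A5}$$

The two terms on the right are uncorrelated by (A1). Constant conditional covariance gives $E(WW^{\mathrm T}\mid T,\epsilon)=\operatorname{cov}(W)=Q$, where $Q=\Sigma^{-1}-\beta_0\beta_0^{\mathrm T}$. Put $\kappa=E\{G(Y)^2\}/c^2$. Then $E[\{G(Y)/c-T\}^2]=\kappa-1$, so

$$B^*=\kappa Q,\qquad B=(\kappa-1)Q+\tfrac14\operatorname{var}(T^2)\beta_0\beta_0^{\mathrm T}.$$

Subtraction gives the result. ∎
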